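\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}^*}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tp}{\mathrm{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Sharp Step-Sizes and Linear Speedup for the Stochastic Gradient Tracking Algorithm S-DIGing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The S-DIGing algorithm, also called GT-SAGA, minimizes a finite sum over a network of $m$ agents, using one sampled gradient and one exchange with neighbors per iteration. Its existing guarantees keep the step-size below order $1/L_f$, where $L_f$ is the smoothness constant of a single sample, however many agents take part. We show that cooperation permits larger step-sizes, and we determine how large. The limit is given by the diagonal of an explicit rational function of the weight matrix. Below this limit we find the worst-case linear rate up to an absolute constant, for every undirected network and every step-size. A divergent example shows that the limit itself is correct up to an absolute constant on vertex-transitive networks, and up to a logarithm on all networks. On an expander with $q$ samples per agent, for instance, the best step-size needs $\Theta(q+\kappa_f/m+\sqrt{\kappa_b\kappa_f})$ iterations per digit of accuracy, where $\kappa_f$ and $\kappa_b$ are the sample and batch condition numbers. The sample functions need only be convex, provided that the global objective grows quadratically.
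\end{abstract}

\section{Introduction}
Learning and estimation problems often involve data that are spread over many machines. Each of $m$ agents then holds a local objective $f_i$, itself an average of $q_i$ instantaneous functions $f_i^h$, and the agents minimize $\sum_i f_i$ by talking to their neighbors. Two smoothness constants describe such a problem: $L_f$ for the instantaneous functions and $L_b$ for the local objectives. The first can exceed the second by a factor as large as the number of local samples. With $\mu$ the strong convexity or growth constant, we write $\kappa_f=L_f/\mu$ and $\kappa_b=L_b/\mu$. We write $\gamma$ and $\nu$ for the spectral gaps of the weight matrix at $1$ and at $-1$. In this section all $q_i$ equal $q$, and the logarithm of the accuracy is omitted.

Among methods with exact local gradients, EXTRA \cite{extra} and the gradient tracking algorithm DIGing \cite{diging} converge linearly with a fixed step-size. Strong convexity of the global objective alone is known to suffice for methods of this kind \cite{extra,sonata}. For strongly convex local objectives, Tian et al.\ \cite{tian} recently found the exact optimal rate of DIGing over all networks with a given absolute spectral gap.

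Stochastic methods avoid the cost of exact gradients. DSA \cite{dsa} inserts the SAGA estimator \cite{saga} into EXTRA. Li et al.\ \cite{sdiging} insert it into DIGing and call the result S-DIGing. Their main theorem gives linear convergence for step-sizes $O(\mu/L_f^2)$, and hence an iteration bound of order at least $\kappa_f^2$. Xin et al.\ \cite{gtsaga} study the same recursion under the name GT-SAGA. They obtain $O(q+\kappa_f^2/\min\{\gamma,\nu\}^2)$ iterations, and they also allow nonconvex instantaneous functions and nonsymmetric weights. For convex instantaneous functions, Li, Lin and Fang \cite{llf} show that an SVRG variant of DIGing needs $O(q+\kappa_f)$ gradients per agent and $O(\kappa_b+\gamma^{-2})$ communication rounds, and that acceleration lowers the first count to $O(q+\sqrt{q\kappa_f})$. DVR \cite{dvr} also needs $O(q+\kappa_f)$ gradients per agent. In none of these bounds does the term in $\kappa_f$ decrease with $m$. Such a decrease is known for centralized mini-batch SAGA \cite{ggs}, and for CESAR \cite{cesar}, an accelerated method that imitates exact averaging by many communication rounds per step.

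For plain decentralized SGD, Vogels et al.\ \cite{vogels} showed that even one round per step allows a larger step-size, by a factor that they call the effective number of neighbors. Their idea of measuring the error in a norm that averages over a neighborhood is the starting point of this paper. Decentralized SGD with a fixed step-size does not, in general, reach the minimizer. For gradient tracking with noise of bounded variance, Alghunaim et al.\ \cite{acs} computed how strongly each eigenvalue of the weight matrix amplifies the noise. In S-DIGing the noise is generated by the error itself, so this amplification decides whether the algorithm converges at all.

We analyze S-DIGing without modifying it. The contributions are as follows.
\begin{enumerate}
\item We prove linear convergence for all step-sizes up to an explicit limit $\bar\alpha$ (Theorem~\ref{th:upper}). The limit is always at least $\nu^2/(128L_f)$. On expanders it has order $\min\{m/L_f,\,1/\sqrt{L_bL_f}\}$. The assumptions are weaker than those of \cite{sdiging}.
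\item For every network and every $\alpha\le\bar\alpha$, the rate in Theorem~\ref{th:upper} is the true worst-case rate up to an absolute constant (Theorem~\ref{th:rate}).
\item S-DIGing can diverge in mean square once $\alpha$ exceeds $\bar\alpha$ by a constant factor on a vertex-transitive network, or by a logarithmic factor on any network (Theorem~\ref{th:div}).
\item We deduce the iteration complexity under the best step-size. In the setting of \cite{sdiging} it is $\Theta(q+\kappa_f/\nu^2+\sqrt{\kappa_f}/\gamma)$ on every network. When $L_b\ll L_f$ it can be much smaller. It is $\Theta(q+\kappa_f/m+\sqrt{\kappa_b\kappa_f})$ on expanders and $\Theta(q+\kappa_f/m+\kappa_b^{1/3}\kappa_f^{2/3}+m^2\sqrt{\kappa_b})$ on rings.
\end{enumerate}
Our lower bounds concern this algorithm only. Methods with acceleration or mini-batches, such as those of \cite{llf,cesar}, can use fewer gradients or fewer rounds. Absolute constants are not optimized.

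Section~\ref{sec:prob} states the problem, and Section~\ref{sec:alg} recalls the algorithm and rewrites it. Section~\ref{sec:conv} proves the three theorems. Section~\ref{sec:ex} evaluates them on standard networks, and Section~\ref{sec:end} concludes.

\emph{Notations:} The symbol $\|\cdot\|$ means the Euclidean norm of a vector or the spectral norm of a matrix. We write $A^\dagger$ for the pseudoinverse, $A\circ B$ for the entrywise product, $A\otimes B$ for the Kronecker product, and $A\preceq B$ when $B-A$ is positive semidefinite. Inequalities between vectors hold entrywise. The vector $1_m$ has all entries equal to one. Scalar functions act on symmetric matrices through their eigenvalues.

\section{Problem Definition}\label{sec:prob}
\subsection{Problem Formulation}
A network of $m\ge2$ agents solves
\begin{equation}\label{eq:prob}
\min_{\tilde x\in\R^n}\ \tilde f(\tilde x)=\sum_{i=1}^m f_i(\tilde x),\qquad f_i=\frac1{q_i}\sum_{h=1}^{q_i}f_i^h .
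\end{equation}

\begin{assumption}\label{as:net}
The weight matrix $\cW\in\R^{m\times m}$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $f_i^h$ is convex with an $L_f$-Lipschitz gradient. Every $f_i$ has an $L_b$-Lipschitz gradient, where $L_b\le L_f$.
\end{assumption}
\begin{assumption}\label{as:growth}
The solution set $X^*$ of \eqref{eq:prob} is nonempty, and for some $0<\mu\le L_b$ we have $\frac1m(\tilde f(\tilde x)-\min\tilde f)\ge\frac\mu2\dist^2(\tilde x,X^*)$ for all $\tilde x$.
\end{assumption}

In \cite{sdiging} every $f_i^h$ is $\mu$-strongly convex with an $L_f$-Lipschitz gradient. This implies Assumptions~\ref{as:smooth} and~\ref{as:growth} with $L_b=L_f$.

Let $-1<\rho_1\le\dots\le\rho_{m-1}<\rho_m=1$ be the eigenvalues of $\cW$, with orthonormal eigenvectors $\phi_1,\dots,\phi_m$. Put
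\[
\gamma=1-\rho_{m-1},\qquad \nu=\min\{1,1+\rho_1\},\qquad q_{\max}=\max_iq_i .
\]
The network limits the step-size through the functions
\begin{equation}\label{eq:Gamma}
\psi_a(w)=\frac{8a}{(1+w)^3(a+1-w)},\qquad
\Gamma(a)=\max_i\,[\psi_a(\cW)]_{ii},\qquad
\bar\Gamma(a)=\frac1m\tr\psi_a(\cW),
\end{equation}
defined for $a>0$. Both $\Gamma$ and $\bar\Gamma$ are continuous and nondecreasing, and $1/m\le\bar\Gamma\le\Gamma$. The number $1/\Gamma$ plays the role of the effective number of neighbors of \cite{vogels}. We define $\bar\alpha$ as the largest $\alpha$ such that
\begin{equation}\label{eq:step}
\alpha L_b\le\frac{\nu^2}{16}\qquad\text{and}\qquad \alpha L_f\,\Gamma(\alpha L_b)\le\frac1{128}.
\end{equation}
Suppose that $a\le\nu^2/16$. The denominator of $\psi_a$ is log-concave on $[0,1]$, with end values $1+a$ and $8a$, so $\psi_a\le1$ there. At a negative eigenvalue, $\psi_a\le8a/\nu^3\le1/\nu$. Hence $\Gamma(a)\le1/\nu$, and
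\begin{equation}\label{eq:floor}
\bar\alpha\ge\nu^2/(128L_f).
\end{equation}

\subsection{Problems of Interest}
The results are most useful when $L_b\ll L_f$. Suppose that agent $i$ holds unit feature vectors $c_{i,h}$ with labels $l_{i,h}$, and let $\Sigma_i=q_i^{-1}\sum_hc_{i,h}c_{i,h}^\tp$. For well-spread features, $\|\Sigma_i\|$ can be as small as $1/\min\{n,q_i\}$.

\subsubsection{Distributed Least Squares}
For $f_i^h(\tilde x)=\frac12(c_{i,h}^\tp\tilde x-l_{i,h})^2$ we have $L_f=1$ and $L_b=\max_i\|\Sigma_i\|$. Assumption~\ref{as:growth} holds with $\mu$ the smallest nonzero eigenvalue of $m^{-1}\sum_i\Sigma_i$.

\subsubsection{Distributed Logistic Regression}
For labels $\pm1$ and $f_i^h(\tilde x)=\ln(1+\exp(-l_{i,h}c_{i,h}^\tp\tilde x))+\frac\mu2\|\tilde x\|^2$, we may take $L_f=\mu+\frac14$ and $L_b=\mu+\frac14\max_i\|\Sigma_i\|$.

\section{Algorithm Development}\label{sec:alg}
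\subsection{Review of S-DIGing}
Agent $i$ starts from any $x_0^i$ and sets $z_0^{i,h}=x_0^i$ for all $h$. At time $k\ge0$ it draws $t=t_k^i$ uniformly from $\{1,\dots,q_i\}$, independently of all other draws, and computes
\[
g_k^i=\nabla f_i^t(x_k^i)-\nabla f_i^t(z_k^{i,t})+\frac1{q_i}\sum_{h=1}^{q_i}\nabla f_i^h(z_k^{i,h}).
\]
It then sets $z_{k+1}^{i,t}=x_k^i$ and keeps its other table entries. Stack the local vectors into $x_k,y_k,g_k\in\R^{mn}$, and let $W=\cW\otimes I$. The algorithm of \cite{sdiging} is
\begin{equation}\label{eq:alg}
x_{k+1}=Wx_k-\alpha y_k,\qquad y_{k+1}=Wy_k+g_{k+1}-g_k,\qquad y_0=g_0 .
\end{equation}
Eliminating $y_k$ gives, for $k\ge1$,
\begin{equation}\label{eq:second}
x_{k+1}=2Wx_k-W^2x_{k-1}-\alpha(g_k-g_{k-1}).
\end{equation}
Let $F(x)=\sum_if_i(x^i)$ and $\xi_k=g_k-\nabla F(x_k)$, and let $\cF_k$ be generated by the draws before time $k$. Then $x_k$, $z_k$ and $y_k-g_k$ are $\cF_k$-measurable. Given $\cF_k$, the errors $\xi_k^1,\dots,\xi_k^m$ are independent and have mean zero. Also $\xi_0=0$.

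\subsection{Primal-Dual Form of the Error}
Fix $\tilde x^*\in X^*$. Let $x^*=1_m\otimes\tilde x^*$, $g^*=\nabla F(x^*)$ and $\cX=\{1_m\otimes\tilde x:\tilde x\in X^*\}$. Let $U=I-W$ and $J=\frac1m1_m1_m^\tp\otimes I$. In the spirit of the primal-dual interpretation in \cite{sdiging}, define
\[
\bar x_k=Jx_k,\qquad e_k=x_k-\bar x_k,\qquad v_k=\alpha(g_k-g^*),\qquad
s_k=\alpha U^\dagger(y_k-g_k+g^*),\qquad \lambda_k=s_k-e_k .
\]
Since $J(y_k-g_k)=0$ and $Jg^*=0$, we have $\alpha y_k=Us_k+v_k$. Thus \eqref{eq:alg} gives $s_{k+1}=Ws_k-(I-J)v_k$ and
\begin{equation}\label{eq:pd}
\bar x_{k+1}=\bar x_k-Jv_k,\qquad
e_{k+1}=(I-2U)e_k-U\lambda_k-(I-J)v_k,\qquad
\lambda_{k+1}=\lambda_k+Ue_k .
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
Throughout this section, Assumptions~\ref{as:net}--\ref{as:growth} hold and
\begin{equation}\label{eq:delta}
a=\alpha L_b,\qquad \delta=\min\Big\{\frac1{q_{\max}},\ \alpha\mu,\ \frac{\gamma^2}{\gamma+\alpha L_b}\Big\}.
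\end{equation}

\subsection{Linear Convergence with Large Step-Sizes}
We first treat one eigenvalue $w$ of $\cW$ in \eqref{eq:pd}. The point of the next lemma is part (iii). A mode that mixes quickly receives a small weight, although the term $-2ve$ in (i) has the same coefficient for all modes. The common coefficient will let us use convexity, and the small weight will absorb the noise.

\begin{lemma}\label{le:mode}
Let $w\in(-1,1)$, $u=1-w$, $\nu_w=\min\{1,1+w\}$ and $0<a\le\nu_w^2/16$. Put $\theta=a/(a+u)$ and $\delta_w=\min\{a,u^2/(a+u)\}$. There is a quadratic form $Q_w$ on $\R^2$ such that, for all real $e,\lambda,v$ and for $s=e+\lambda$, $e'=(1-2u)e-u\lambda-v$, $\lambda'=\lambda+ue$:
\begin{itemize}
\item[(i)] $Q_w(e',\lambda')\le(1-\delta_w/16)\,Q_w(e,\lambda)-2ve+v^2/a$;
\item[(ii)] $\theta\max\{\lambda^2,e^2/2\}\le Q_w(e,\lambda)\le22(e^2+s^2)/\nu_w$;
\item[(iii)] $Q_w(1,0)\le16\,\psi_a(w)$.
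\end{itemize}
\end{lemma}
\begin{proof}
Primes denote values at $(e',\lambda')$. Note that $s'=ws-v$ and $\lambda'=w\lambda+us$.

\emph{Case $w\ge1/2$.} Let
\[
S=\frac{(e+u\lambda)^2+\lambda^2}{w^2},\qquad Q_w=\theta S+\tfrac12\theta(1-\theta)s^2 .
\]
From $e'+u\lambda'=w^2e-v$ we get
\[
w^2(S'-S)=-2w^2ve+v^2-(1-w^4-u^2)e^2-u^2\lambda^2 .
\]
Here $1-w^4-u^2=u(2w+w^2+w^3)\ge4uw^2$, so $S'\le S-4ue^2-2ve+4v^2$. Convexity gives $s'^2\le s^2-us^2+v^2/u$. Because $(1-\theta)a=\theta u$, we also have
\[
2(1-\theta)ve\le2\theta ue^2+\frac{1-\theta}{2a}v^2,\qquad \frac{\theta(1-\theta)}{2u}\le\frac\theta{2a}.
\]
Adding these bounds and using $4\le1/(2a)$ yields
\[
Q_w'-Q_w\le-2ve+v^2/a-u(1-\theta)\,\theta\,(2e^2+s^2/2).
\]
Next, $(e+u\lambda)^2=(we+us)^2\le we^2+us^2$ and $\lambda^2\le5e^2+\frac54s^2$. Hence
\[
Q_w\le\theta(22e^2+8s^2)\le16\,\theta\,(2e^2+s^2/2).
\]
As $u(1-\theta)=u^2/(a+u)$, this proves (i) and the upper bound in (ii). The lower bound follows from $S\ge\lambda^2$ and $e^2\le2(e+u\lambda)^2+2\lambda^2\le2S$. Finally, $Q_w(1,0)\le5\theta\le5\psi_a(w)$.

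\emph{Case $w<1/2$.} Let $\tau=1-|w|\le u$ and $\sigma=\tau+u$. If $w\ge0$, then $\tau=u>1/2$ and $\sigma=2u$. If $w<0$, then $\tau=1+w$ and $\sigma=2$. In both cases $4a\sigma\le\tau^2$. Let
\[
Q_w=c_1s^2+c_2\lambda^2,\qquad c_1=\frac{8a\sigma^2}{\tau^3},\qquad c_2=\frac{4a\sigma}{u\tau}.
\]
Convexity gives $s'^2\le(1-\tau)s^2+v^2/\tau$ and $\lambda'^2\le(1-\tau)\lambda^2+u^2s^2/\tau$. Therefore
\[
Q_w'\le\Big(1-\frac\tau2\Big)Q_w-\frac{4a\sigma}\tau s^2-\frac{2a\sigma}u\lambda^2+\frac{c_1}\tau v^2
\le\Big(1-\frac\tau2\Big)Q_w-2ae^2+\frac{v^2}{2a},
\]
where we used $e^2=(s-\lambda)^2\le\sigma(s^2/\tau+\lambda^2/u)$. Now (i) follows from $-2ae^2\le-2ve+v^2/(2a)$ and $\tau/2\ge a$. Part (ii) follows from $\theta\le c_1\le4/\nu_w$ and $\theta\le c_2\le1$. For (iii),
\[
\frac{Q_w(1,0)}{\psi_a(w)}=\frac{\sigma^2(1+w)^3(a+u)}{\tau^3}.
\]
This is at most $4\cdot\frac{27}8\cdot\frac98<16$ if $w\ge0$, and it equals $4(a+u)\le8$ if $w<0$.
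\end{proof}

For the rest of this subsection let $0<\alpha\le\bar\alpha$. Then Lemma~\ref{le:mode} applies to $w=\rho_1,\dots,\rho_{m-1}$, and $\delta\le\delta_w\le1/16$ for each of them. Let $e_{k,jl}$ and $\lambda_{k,jl}$ be the $l$-th entries of $(\phi_j^\tp\otimes I)e_k$ and $(\phi_j^\tp\otimes I)\lambda_k$, and set
\[
\Phi_k=\sum_{j=1}^{m-1}\sum_{l=1}^nQ_{\rho_j}(e_{k,jl},\lambda_{k,jl}).
\]
We also use the Bregman distances
\[
D_i^h(\tilde x)=f_i^h(\tilde x)-f_i^h(\tilde x^*)-\langle\nabla f_i^h(\tilde x^*),\tilde x-\tilde x^*\rangle,\qquad
D(x)=\sum_i\frac1{q_i}\sum_hD_i^h(x^i).
\]
The function $D$ is convex and nonnegative, and $\nabla D=\nabla F-g^*$ is $L_b$-Lipschitz. Moreover $D(1_m\otimes\tilde x)=\tilde f(\tilde x)-\min\tilde f$. So $D$ and $\nabla D$ vanish on $\cX$, and $D(c)\ge\frac\mu2\dist^2(c,\cX)$ whenever $Jc=c$.

A convex function $\varphi$ with an $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
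\begin{equation}\label{eq:nest}
\frac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\frac L2\|y-x\|^2 .
\end{equation}
Together with Young's inequality, this gives
\begin{equation}\label{eq:D}
\|\nabla D_i^h\|^2\le2L_fD_i^h,\qquad \|\nabla D\|^2\le2L_bD,\qquad D(y)\le2D(x)+L_b\|y-x\|^2 .
\end{equation}

The next lemma is the usual SAGA estimate \cite{saga,dsa}. We leave the table sum $Z_k$ unnormalized, which avoids any dependence on $q_{\max}/\min_iq_i$.

\begin{lemma}\label{le:table}
Let $D_k=D(x_k)$, $p_k=\sum_iq_i^{-1}\sum_hD_i^h(z_k^{i,h})$ and $Z_k=\sum_i\sum_hD_i^h(z_k^{i,h})$. Then $p_k\ge\delta Z_k$, and
\[
\E[\|\xi_k\|^2\mid\cF_k]\le4L_f(D_k+p_k),\qquad \E[Z_{k+1}\mid\cF_k]=Z_k-p_k+D_k .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\delta\le1/q_{\max}$. The error $\xi_k^i$ is the vector $\nabla D_i^t(x_k^i)-\nabla D_i^t(z_k^{i,t})$ minus its conditional mean. By \eqref{eq:D}, that vector has squared norm at most $4L_f(D_i^t(x_k^i)+D_i^t(z_k^{i,t}))$. Averaging over $t$ and summing over $i$ gives the second claim. The last holds because $z_k^{i,h}$ is replaced by $x_k^i$ with probability $1/q_i$.
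\end{proof}

\begin{lemma}\label{le:step}
Let $c$ be $\cF_k$-measurable with $Jc=c$. Then
\[
\E\big[\|\bar x_{k+1}-c\|^2+\Phi_{k+1}\mid\cF_k\big]\le\|\bar x_k-c\|^2+\Big(1-\frac\delta{16}\Big)\Phi_k+\frac\alpha2(D_k+p_k)+2\alpha D(c).
\]
If $c\in\cX$, the last term can be replaced by $-2\alpha D_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:pd}, $\|\bar x_{k+1}-c\|^2+\Phi_{k+1}$ is a quadratic polynomial in $v_k=\alpha\nabla D(x_k)+\alpha\xi_k$, with $\cF_k$-measurable coefficients. Its quadratic part is $v_k^\tp(P\otimes I)v_k$, where
\[
P=\phi_m\phi_m^\tp+\sum_{j<m}Q_{\rho_j}(1,0)\,\phi_j\phi_j^\tp\preceq16\,\psi_a(\cW)
\]
by Lemma~\ref{le:mode}(iii) and $\psi_a(1)=1$. The errors of different agents are conditionally independent, so only the diagonal of $P$ acts on them. The conditional expectation is therefore the value of the polynomial at $v=\alpha\nabla D(x_k)$, plus
\[
\alpha^2\sum_iP_{ii}\,\E[\|\xi_k^i\|^2\mid\cF_k]\le64\alpha^2L_f\Gamma(a)(D_k+p_k)\le\frac\alpha2(D_k+p_k).
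\]
To bound the value at $v$, add Lemma~\ref{le:mode}(i) over all modes to the inequality
\[
\|\bar x_k-c-Jv\|^2\le\|\bar x_k-c\|^2-2\langle v,\bar x_k-c\rangle+\|Jv\|^2/a .
\]
The value is then at most $\|\bar x_k-c\|^2+(1-\delta/16)\Phi_k+2\alpha\Delta$, where
\[
\Delta=\langle\nabla D(x_k),c-x_k\rangle+\frac1{2L_b}\|\nabla D(x_k)\|^2 .
\]
Convexity and \eqref{eq:D} give $\Delta\le(D(c)-D_k)+D_k=D(c)$. If $c\in\cX$, the left inequality in \eqref{eq:nest} gives $\Delta\le-D_k$.
\end{proof}

Assumption~\ref{as:growth} gives information only at consensus points. Replacing $x_k$ by $\bar x_k$ would cost $a\|e_k\|^2$, which is too much. We use time averages instead, because they are much closer to consensus. Comparing an iterate with an exponential average of its past is familiar from Zames--Falb multipliers \cite{lrp}. Let $\hat x_0$ be the projection of $\bar x_0$ onto $\cX$, let $\hat\lambda_0=\lambda_0$, and put
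\[
\hat x_{k+1}=(1-\delta)\hat x_k+\delta x_k,\qquad
\hat\lambda_{k+1}=(1-\delta)\hat\lambda_k+\delta\lambda_k .
\]
These sequences occur only in the analysis. With $N(\lambda)=a\delta\|U^\dagger\lambda\|^2$, define
\[
R_k=\dist^2(\bar x_k,\cX),\qquad B_k=\|\bar x_k-J\hat x_k\|^2,\qquad M_k=\frac\alpha\delta D(\hat x_k)+N(\hat\lambda_k).
\]

\begin{lemma}\label{le:avg}
We have $M_0\le\Phi_0$ and, for all $k\ge0$,
\begin{align}
M_{k+1}&\le(1-\delta)M_k+\alpha D_k+\delta\Phi_k,\label{eq:M}\\
\alpha D(J\hat x_{k+1})&\le2\delta(M_{k+1}+\Phi_k),\label{eq:Dc}\\
R_k&\le2B_k+8M_k+8\Phi_k.\label{eq:R}
\end{align}
\end{lemma}
\begin{proof}
In every mode $a\delta/u^2\le\theta$, so Lemma~\ref{le:mode}(ii) gives $N(\lambda_k)\le\Phi_k$. Since $\lambda'$ does not depend on $v$, parts (i) and (ii) with $v=0$ also give $N(\lambda_{k+1})\le\Phi_k$. The bound on $M_0$ follows because $D(\hat x_0)=0$, and \eqref{eq:M} follows from the convexity of $D$ and $N$.

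By \eqref{eq:pd}, $\lambda_{k+1}-\hat\lambda_{k+1}=(1-\delta)(\lambda_k-\hat\lambda_k)+Ux_k$. Induction gives $U\hat x_k=\delta(\lambda_k-\hat\lambda_k)$, that is, $\hat x_k-J\hat x_k=\delta U^\dagger(\lambda_k-\hat\lambda_k)$. For $l\in\{k,k+1\}$, the last inequality in \eqref{eq:D} now yields
\[
\alpha D(J\hat x_l)\le2\alpha D(\hat x_l)+2\delta N(\hat\lambda_l)+2\delta N(\lambda_l)\le2\delta(M_l+\Phi_k).
\]
The case $l=k+1$ is \eqref{eq:Dc}. The case $l=k$ gives \eqref{eq:R}, since $R_k\le2B_k+4D(J\hat x_k)/\mu$ and $\delta\le\alpha\mu$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:net}--\ref{as:growth} hold, let $0<\alpha\le\bar\alpha$, and let $\delta$ be given by \eqref{eq:delta}. Then S-DIGing satisfies, for all $k\ge0$,
\[
\E\dist^2(x_k,\cX)\le C_0\Big(1-\frac\delta{600}\Big)^k,\qquad
C_0=\Big(\frac{176}{\alpha L_b\nu}+2q_{\max}\Big)\Big(\dist^2(x_0,\cX)+\frac{\alpha^2\|g^*\|^2}{\gamma^2}\Big).
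\]
Moreover, $\dist^2(x_k,\cX)=O((1-\delta/600)^k)$ almost surely.
\end{theorem}
\begin{proof}
Let $\eta=1/300$ and
\[
V_k=(1-\eta)R_k+\eta B_k+\Phi_k+\alpha Z_k+8\eta M_k .
\]
Apply Lemma~\ref{le:step} with weight $1-\eta$ to the projection of $\bar x_k$ onto $\cX$, and with weight $\eta$ to $c=J\hat x_{k+1}$. The latter point and $M_{k+1}$ are $\cF_k$-measurable, and $\|\bar x_k-J\hat x_{k+1}\|^2=(1-\delta)^2B_k\le(1-\delta)B_k$. With Lemma~\ref{le:table} and \eqref{eq:Dc}, we obtain
\begin{align*}
\E[V_{k+1}\mid\cF_k]\le{}&(1-\eta)R_k+\eta(1-\delta)B_k+\Big(1-\frac\delta{16}+4\eta\delta\Big)\Phi_k+\alpha Z_k-\frac\alpha2p_k\\
&-\Big(\frac12-2\eta\Big)\alpha D_k+\eta(8+4\delta)M_{k+1}.
\end{align*}
By \eqref{eq:M} and $\delta\le1/16$,
\[
(8+4\delta)M_{k+1}\le(8-4\delta)M_k+9\alpha D_k+9\delta\Phi_k .
\]
Since $11\eta\le\frac12$ and $\frac1{16}-13\eta\ge5\eta$, it follows that
\[
\E[V_{k+1}\mid\cF_k]\le V_k-\eta\delta(B_k+4M_k+5\Phi_k)-\frac\delta2\alpha Z_k .
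\]
On the other hand, \eqref{eq:R} gives $V_k\le2B_k+8M_k+9\Phi_k+\alpha Z_k$. Hence $\E[V_{k+1}\mid\cF_k]\le(1-\delta/600)V_k$. The sequence $(1-\delta/600)^{-k}V_k$ is thus a nonnegative supermartingale. Its mean is at most $V_0$, and it is bounded almost surely.

It remains to compare $V_k$ with the error. Every mode has $a+u\le2$, so $\theta\ge a/2$. By Lemma~\ref{le:mode}(ii),
\[
\dist^2(x_k,\cX)=R_k+\|e_k\|^2\le4V_k/a .
\]
Finally, $B_0=R_0$ and $M_0\le\Phi_0$, so $V_0\le R_0+2\Phi_0+\alpha Z_0$. Here $\Phi_0\le22(\|e_0\|^2+\|s_0\|^2)/\nu$ with $\|s_0\|\le\alpha\|g^*\|/\gamma$, and $\alpha Z_0\le\alpha q_{\max}D_0\le\frac12aq_{\max}\dist^2(x_0,\cX)$. Therefore $4V_0/a\le C_0$.
\end{proof}

\subsection{Sharpness of the Rate}
For a given problem, starting point and step-size, let
\[
\varrho=\limsup_{k\to\infty}\big(\E\dist^2(x_k,\cX)\big)^{1/k}.
\]
Theorem~\ref{th:upper} shows that $\varrho\le1-\delta/600$. The converse uses the polynomial
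\[
\Pi_{w,a}(\zeta)=(\zeta-w)^2+a(\zeta-1),
\]
which also governs DIGing on quadratic problems \cite{tian}.

\begin{theorem}\label{th:rate}
Fix $\cW$, the numbers $q_i$, the constants $\mu\le L_b$, and any $\alpha>0$. There is a problem with $n=1$, in which every $f_i^h$ is a quadratic with second derivative in $[\mu,L_b]$, such that $\varrho\ge1-2\delta$ for $x_0=0$. If $\alpha L_b>2\nu^2$, there is such a problem with $\varrho>1$.
\end{theorem}
\begin{proof}
We treat the three terms in \eqref{eq:delta} separately. Write $\epsilon_k=\E\|x_k-x^*\|^2\ge\|\E x_k-x^*\|^2$.

First let $f_i^h(\tilde x)=\frac\mu2(\tilde x-1)^2$ for all $i,h$. Then $\E\bar x_k-x^*=-(1-\alpha\mu)^k1_m$, so $\varrho\ge(1-\alpha\mu)^2\ge1-2\alpha\mu$.

In the same problem, consider an agent $i$ with $q_i=q=q_{\max}\ge2$. (For $q_{\max}=1$ there is nothing to prove.) The conditional variance of $x_{k+1}^i$ is $\alpha^2\mu^2$ times the variance of $z_k^{i,h}$ over $h$. It is therefore at least $\alpha^2\mu^2(z_k^{i,1}-z_k^{i,2})^2/(2q)$. With probability $(1-1/q)^k/q$, the agent avoids index $1$ before time $k$ and draws index $2$ at time $k$. On this event,
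\[
(z_{k+1}^{i,1}-z_{k+1}^{i,2})^2=(x_k^i)^2\ge\tfrac12-(x_k^i-1)^2 .
\]
Hence $2q\,\epsilon_{k+2}/(\alpha\mu)^2+\epsilon_k\ge(1-1/q)^k/(2q)$, and $\varrho\ge1-1/q_{\max}$.

Next fix $j<m$, put $w=\rho_j$, and let $f_i^h(\tilde x)=\frac{L_b}2(\tilde x-[\phi_j]_i)^2$. Then $x^*=0$ and $x_1=a\phi_j$. Since $\Pi_{w,a}(w)<0$, this polynomial has real roots $\zeta_-<\zeta_+$. Taking expectations in \eqref{eq:second} gives
\[
\E x_k=a\,\frac{\zeta_+^k-\zeta_-^k}{\zeta_+-\zeta_-}\,\phi_j,
\]
so $\varrho\ge\max\{\zeta_-^2,\zeta_+^2\}$. For $j=m-1$ and $\delta'=\gamma^2/(\gamma+a)$, we have $\Pi_{w,a}(1-\delta')=-a\gamma^3/(\gamma+a)^2<0$. Thus $\zeta_+>1-\delta'$ and $\varrho\ge2\zeta_+-1>1-2\delta'$. This proves the first claim.

For $j=1$ and $a>2\nu^2$, we have $\Pi_{w,a}(-1)=(1+\rho_1)^2-2a<0$, because $1+\rho_1\le2\nu$. So $\zeta_-<-1$, which proves the second claim.
\end{proof}

\subsection{Sharpness of the Step-Size}
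Theorem~\ref{th:rate} accounts for the first condition in \eqref{eq:step}. For the second we use a test problem with $n=1$, $x_0=0$ and $q_i=q$. Given $\ell_f>0$ and an integer $1\le r<q$, let
\begin{equation}\label{eq:test}
f_i^h(\tilde x)=\tfrac12\ell_f(\tilde x-1)^2\quad(h\le r),\qquad f_i^h(\tilde x)=0\quad(h>r).
\end{equation}
Every $f_i$ has second derivative $\ell_b=r\ell_f/q$. Put $b=\alpha\ell_b$ and $\beta=1-1/q$. In the next three lemmas we assume that $b\le\nu^2/16$. For each eigenvalue $w$ of $\cW$, define
\[
H_w(\zeta)=\frac{b(\zeta-1)}{\Pi_{w,b}(\zeta)},\qquad
K_w(\zeta)=\frac{(\zeta-1)H_w(\zeta)+1-\beta}{\zeta-\beta}.
\]
For $w<1$, the polynomial $\Pi_{w,b}$ is negative at $w$ and positive at $\pm1$. Also $H_1(\zeta)=b/(\zeta-1+b)$. So all poles lie in $(-1,1)$, and we may define
\[
K(\zeta)=\sum_{j=1}^mK_{\rho_j}(\zeta)\phi_j\phi_j^\tp=\sum_{l\ge1}G_l\,\zeta^{-l}\quad(|\zeta|\ge1),\qquad
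\cM=\sum_{l\ge1}G_l\circ G_l .
\]
The matrix $\cM$ is symmetric with nonnegative entries. It measures how much noise at one agent is caused by noise at another. Criteria of the following type are standard for linear systems with multiplicative noise \cite{elia}. What has to be shown here is that the gradient tables fit this pattern.

\begin{lemma}\label{le:loop}
If $(\ell_f/\ell_b-1)\|\cM\|>1$, then $\E\|x_k-x^*\|^2$ is unbounded for problem \eqref{eq:test}.
\end{lemma}
\begin{proof}
Let $d_k^i=x_k^i-\frac1r\sum_{h\le r}z_k^{i,h}$. With $t=t_k^i$,
\[
\xi_k^i=\ell_f\,\mathbf 1_{\{t\le r\}}(x_k^i-z_k^{i,t})-\ell_bd_k^i .
\]
Jensen's inequality over $h\le r$ gives
\begin{equation}\label{eq:var}
\E[(\xi_k^i)^2\mid\cF_k]\ge\ell_b(\ell_f-\ell_b)(d_k^i)^2 .
\end{equation}
In one step the mean of the first $r$ table entries changes by $\frac1r\mathbf 1_{\{t\le r\}}(x_k^i-z_k^{i,t})=(d_k^i+\xi_k^i/\ell_b)/q$. Together with \eqref{eq:second}, this gives the linear system
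\begin{align*}
d_{k+1}&=\beta d_k+x_{k+1}-x_k-(1-\beta)\xi_k/\ell_b,\\
x_{k+1}&=2\cW x_k-\cW^2x_{k-1}-b(x_k-x_{k-1})-b(\xi_k-\xi_{k-1})/\ell_b .
\end{align*}
The vectors $x_0,x_1,d_0,d_1$ are deterministic and $\xi_0=0$. Solving the system, we find
\[
d_k-\E d_k=-\frac1{\ell_b}\sum_{l=1}^kG_l\,\xi_{k-l}.
\]
Let $\pi_k\in\R^m$ have entries $\E(\xi_k^i)^2$. The variables $\xi_k^i$ are uncorrelated for distinct pairs $(k,i)$, so \eqref{eq:var} implies
\begin{equation}\label{eq:renew}
\pi_k\ge(\ell_f/\ell_b-1)\sum_{l=1}^k(G_l\circ G_l)\,\pi_{k-l}.
\end{equation}
All entries of $\pi_1$ are positive, by \eqref{eq:var} and $d_1=b1_m$.

Choose $\omega\in(0,1)$ such that $\cM_\omega=(\ell_f/\ell_b-1)\sum_l\omega^lG_l\circ G_l$ has norm greater than one. Suppose that $\E\|x_k\|^2$ is bounded. Then $\pi_k$ is bounded too, because $\E(z_k^{i,h})^2\le\max_{l\le k}\E(x_l^i)^2$. The vector $\hat\pi=\sum_k\omega^k\pi_k$ is thus finite and positive, and \eqref{eq:renew} gives $\hat\pi\ge\cM_\omega\hat\pi$. Taking the inner product with a nonnegative leading eigenvector of $\cM_\omega$ gives $\|\cM_\omega\|\le1$, a contradiction.
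\end{proof}

We now bound $\|\cM\|$ from below in two ways.

\begin{lemma}\label{le:trace}
We have $\|\cM\|\ge b\,\bar\Gamma(b)/4$.
\end{lemma}
\begin{proof}
For a power series in $\zeta^{-1}$, let $\|\cdot\|_2^2$ be the sum of its squared coefficients. By Parseval's identity this is the mean of its squared modulus on the unit circle. We have
\[
\|\cM\|\ge\frac1m1_m^\tp\cM1_m=\frac1m\sum_l\tr G_l^2=\frac1m\sum_j\|K_{\rho_j}\|_2^2 .
\]
It suffices to prove $\|K_w\|_2^2\ge\|H_w\|_2^2\ge b\psi_b(w)/4$ for each eigenvalue $w$.

We first show that $|H_w|\le1$ on the unit circle. For $\zeta\ne1$ write $H_w=b/(Y+b)$, where
\[
Y=\frac{(\zeta-w)^2}{\zeta-1}=(\zeta-1)+2u+\frac{u^2}{\zeta-1},\qquad u=1-w .
\]
If $w<0$, then $|Y|\ge(1+w)^2/2\ge2b$, so $|Y+b|\ge b$. If $w\ge0$, the identity $4|\zeta-w|^2=(1+w)^2|\zeta-1|^2+u^2|\zeta+1|^2$ gives $|Y|\ge|\zeta-1|/4$. Also
\[
\operatorname{Re}Y=-\tfrac12|\zeta-1|^2+2u-\tfrac12u^2\ge-\tfrac12|\zeta-1|^2 .
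\]
Hence $|Y+b|^2-b^2\ge(\frac1{16}-b)|\zeta-1|^2\ge0$.

Now split $K_w=K'+K''$, with $K'=(\zeta-1)H_w/(\zeta-\beta)$ and $K''=(1-\beta)/(\zeta-\beta)$. The coefficients of $K''$ are $(1-\beta)\beta^{l-1}$. The inner product of the two series is therefore $\beta^{-1}(1-\beta)K'(1/\beta)$, which is nonnegative because $H_w(\zeta)>0$ for real $\zeta>1$. On the unit circle $|\zeta-\beta|^2=\beta|\zeta-1|^2+(1-\beta)^2$, and so
\[
|H_w|^2=\beta|K'|^2+|H_w|^2|K''|^2\le|K'|^2+|K''|^2 .
\]
It follows that $\|H_w\|_2^2\le\|K'\|_2^2+\|K''\|_2^2\le\|K_w\|_2^2$.

Finally, write $\Pi_{w,b}=\zeta^2+a_1\zeta+a_2$, where $a_1=b-2w$ and $a_2=w^2-b$. For $w<1$, the Yule--Walker equations give the autocorrelations of the coefficients of $1/\Pi_{w,b}$ at lags $0$ and $1$:
\[
A_0=\frac{1+a_2}{(1-a_2)((1+a_2)^2-a_1^2)},\qquad A_1=-\frac{a_1A_0}{1+a_2}.
\]
Therefore
\[
\|H_w\|_2^2=2b^2(A_0-A_1)=\frac{2b^2}{(1-w^2+b)((1+w)^2-2b)} .
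\]
For $w=1$ the last expression is also correct, as $\|H_1\|_2^2=b/(2-b)$. Its denominator is less than $(1+w)^3(b+1-w)$, by the amount $b(1+w)(w^2-w+2)+2b^2$. Thus $\|H_w\|_2^2\ge b\psi_b(w)/4$.
\end{proof}

By Lemmas~\ref{le:loop} and~\ref{le:trace}, the test problem diverges as soon as $\alpha(\ell_f-\ell_b)\bar\Gamma(\alpha\ell_b)>4$. This is the converse of the second condition in \eqref{eq:step}, with the average of the diagonal in place of its maximum. The next lemma recovers the maximum at the cost of a logarithm.

\begin{lemma}\label{le:max}
We have $\|\cM\|\ge2^{-16}\,b\,\Gamma(b)/\ln(4/b)$.
\end{lemma}
\begin{proof}
We treat the two ends of the spectrum together. Let $(j,A)$ be either $(1,I-\cW)$ or $(2,I+\cW)$. For $\tau\ge b$, put $\cR=\tau(\tau I+A)^{-1}$.

At $\zeta=1+\tau$, the number $K_w$ is a convex combination of $H_w$ and $1$, and
\[
1\ge H_w=\frac{b\tau}{(\tau+1-w)^2+b\tau}\ge\frac{b\tau}{2(\tau+1-w)^2}.
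\]
At $\zeta=-1-\tau$ we have $0<\Pi_{w,b}\le(\tau+1+w)^2$, so $H_w<0$ and
\[
-K_w=\frac{(2+\tau)(-H_w)+1-\beta}{1+\tau+\beta}\ge-H_w\ge\frac{2b}{(\tau+1+w)^2}.
\]
So for each $j$ there is a real $\zeta$ with $|\zeta|=1+\tau$ and a sign such that $\pm K(\zeta)\succeq\frac12b\tau^{-j}\cR^2$. By the Cauchy--Schwarz inequality, $\cM\ge(\zeta^2-1)K(\zeta)\circ K(\zeta)$ entrywise, and $\zeta^2-1\ge2\tau$. By the Schur product theorem, $P\succeq P'\succeq0$ implies $P\circ P\succeq P'\circ P'$. Hence
\begin{equation}\label{eq:schur}
\|\cM\|\ge\tfrac12b^2\tau^{1-2j}\,\|\cR^2\circ\cR^2\| .
\end{equation}

Fix an agent $i$, and let $\omega_l=[\cR^l]_{ii}$. The function
\[
\varphi(\tau)=\tau[(\tau I+A)^{-2j}]_{ii}=\tau^{1-2j}\omega_{2j}
\]
is positive and tends to zero at infinity. Choose $\tau$ to maximize it on $[b,\infty)$. Then $\varphi'(\tau)=\tau^{-2j}(\omega_{2j}-2j\,\omega_{2j+1})\le0$, so $\omega_{2j+1}\ge\omega_{2j}/4$. By the Cauchy--Schwarz inequality, $\omega_{2j+2}\ge\omega_{2j+1}^2/\omega_{2j}\ge\omega_{2j}/16$.

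Let $y$ be the $i$-th column of $\cR^j$. The series $\cR=\frac\tau{1+\tau}\sum_{l\ge0}(\pm\cW)^l/(1+\tau)^l$ shows that $\cR$ does not increase $\ell_1$-norms, so $\sum_l|y_l|\le1$. One more use of the Cauchy--Schwarz inequality gives
\[
\omega_{2j+2}^2=(y^\tp\cR^2y)^2\le\sum_{l,l'}|y_l||y_{l'}|\,([\cR^2]_{ll'})^2\le\|\cR^2\circ\cR^2\|\,\|y\|^2=\|\cR^2\circ\cR^2\|\,\omega_{2j}.
\]
Thus $\|\cR^2\circ\cR^2\|\ge\omega_{2j}/256$, and \eqref{eq:schur} becomes $\|\cM\|\ge b^2\varphi(\tau)/512$. Since $\tau$ is a maximizer and $0\preceq A\preceq2I$,
\[
\varphi(\tau)\ln\frac4b\ge\int_b^4\varphi(t)\frac{dt}t
=\frac{[(bI+A)^{1-2j}-(4I+A)^{1-2j}]_{ii}}{2j-1}\ge\frac16[(bI+A)^{1-2j}]_{ii}.
\]
We have shown that $[(bI+A)^{1-2j}]_{ii}\le3072\,b^{-2}\ln(4/b)\|\cM\|$, for every $i$ and both choices of $(j,A)$.

Each eigenvalue satisfies $b\le(1+w)/16$. Considering $w\ge0$ and $w<0$ separately, we get
\[
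\psi_b(w)\le10b\big((b+1-w)^{-1}+(b+1+w)^{-3}\big).
\]
Therefore $\Gamma(b)\le61440\,b^{-1}\ln(4/b)\|\cM\|$, and $61440<2^{16}$.
\end{proof}

To state the result, put $\bar a=\bar\alpha L_b$ and
\[
\chi=\min\big\{\Gamma(\bar a)/\bar\Gamma(\bar a),\ \ln(4/\bar a)\big\}.
\]
By \eqref{eq:floor}, $1\le\chi\le\ln(512L_f/(\nu^2L_b))$ on every network. We call a network vertex-transitive if $\cW$ is invariant under a transitive group of permutations of the agents. In that case $\psi_a(\cW)$ has a constant diagonal, and $\chi=1$.

\begin{theorem}\label{th:div}
There is an absolute constant $C$ with the following property. Let $\cW$ satisfy Assumption~\ref{as:net}, let $q_i=q$ for all $i$, and let $64\mu\le L_b\le L_f\le qL_b$. For every $\alpha>C\chi\bar\alpha$ there is a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:growth}, with $n=1$ and with every $f_i$ $\mu$-strongly convex, for which S-DIGing started at $x_0=0$ has $\sup_k\E\|x_k-x^*\|^2=\infty$.
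\end{theorem}
\begin{proof}
Take $C=2^{29}$. If $\alpha L_b>2\nu^2$, use Theorem~\ref{th:rate}. Otherwise $C\bar a<\alpha L_b\le2\nu^2$. Then the first condition in \eqref{eq:step} is strict at $\bar\alpha$, so $\bar\alpha L_f\Gamma(\bar a)=2^{-7}$. Also $L_f>2L_b$, by \eqref{eq:floor}.

Use problem \eqref{eq:test} with $\ell_f=L_f/32$ and $r=\lfloor qL_b/L_f\rfloor$. Then $1\le r<q/2$ and $L_b/64\le\ell_b\le L_b/32$. The assumptions hold, and $\bar a\le b\le\nu^2/16$. Lemmas~\ref{le:trace} and~\ref{le:max}, with the monotonicity of $\Gamma$ and $\bar\Gamma$, give $\|\cM\|\ge2^{-16}b\,\Gamma(\bar a)/\chi$. Consequently
\[
\Big(\frac{\ell_f}{\ell_b}-1\Big)\|\cM\|\ge\frac{\ell_f}{2\ell_b}\|\cM\|\ge2^{-22}\,\frac{\alpha L_f\Gamma(\bar a)}\chi>2^{-29}C=1,
\]
and Lemma~\ref{le:loop} applies.
\end{proof}

The condition $L_f\le qL_b$ is no restriction. If $f_i$ has an $L_b$-Lipschitz gradient, then each of its $q$ convex instantaneous functions has a $qL_b$-Lipschitz gradient.

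We now optimize the step-size. For fixed $\cW$, $q_i$, $L_f$, $L_b$ and $\mu$, define
\[
T=\inf_{\alpha>0}\ \sup\ \frac1{1-\varrho}.
\]
The supremum runs over all starting points and all problems satisfying Assumptions~\ref{as:smooth} and~\ref{as:growth}, and the fraction is read as $\infty$ if $\varrho\ge1$. So $T$ measures the worst-case number of iterations per digit of accuracy, under the best fixed step-size.

\begin{corollary}\label{co:T}
With $\alpha=\min\{\bar\alpha,\gamma/\sqrt{\mu L_b}\}$, S-DIGing reaches $\E\dist^2(x_k,\cX)\le\varepsilon$ as soon as
\[
k\ge1200\Big(q_{\max}+\frac1{\mu\bar\alpha}+\frac{\sqrt{\kappa_b}}\gamma\Big)\ln\frac{C_0}\varepsilon .
\]
In particular, $T=O(q_{\max}+1/(\mu\bar\alpha)+\sqrt{\kappa_b}/\gamma)$. Conversely:
\begin{itemize}
\item[(i)] under the conditions of Theorem~\ref{th:div}, $T=\Omega(q+1/(\chi\mu\bar\alpha)+\sqrt{\kappa_b}/\gamma)$;
\item[(ii)] if $L_b=L_f$, then $T=\Theta(q_{\max}+\kappa_f/\nu^2+\sqrt{\kappa_f}/\gamma)$ for every network and all $q_i$. The same holds when every $f_i^h$ is required to be $\mu$-strongly convex.
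\end{itemize}
\end{corollary}
\begin{proof}
For the stated step-size, $1/(\alpha\mu)=\max\{1/(\mu\bar\alpha),\sqrt{\kappa_b}/\gamma\}$ and $(\gamma+a)/\gamma^2\le2\sqrt{\kappa_b}/\gamma$. The upper bounds follow from Theorem~\ref{th:upper} and, for (ii), from \eqref{eq:floor}.

For any $\alpha$, Theorem~\ref{th:rate} shows that the supremum is at least
\[
\frac1{2\delta}\ge\frac12\max\Big\{q_{\max},\ \frac1{\alpha\mu},\ \frac{\alpha L_b}{\gamma^2}\Big\}.
\]
The last two terms have geometric mean $\sqrt{\kappa_b}/\gamma$. The supremum is infinite unless $\alpha\le2\nu^2/L_b$, by Theorem~\ref{th:rate}, which gives (ii). In case (i) it is also infinite unless $\alpha\le C\chi\bar\alpha$, by Theorem~\ref{th:div}.
\end{proof}

\begin{remark}
Theorem~1 of \cite{sdiging} allows only step-sizes below $2\rho_1^2\mu/L_f^2$, and its rate parameter is below $2\alpha\mu$. It therefore cannot certify fewer than order $\kappa_f^2$ iterations. Part (ii) gives the exact order in that setting. The step-size bound of \cite{sdiging} also does not tend to zero as $\rho_1\to-1$, while Theorem~\ref{th:rate} shows that a safe step-size must. That bound should thus be read with a restriction on negative eigenvalues.
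\end{remark}

\section{Examples}\label{sec:ex}
The examples are evaluated analytically, and no simulations are reported. We assume the conditions of Theorem~\ref{th:div} and $\nu\ge1/2$. The latter holds, for instance, when the diagonal entries of $\cW$ are at least $1/4$. Then $\psi_a(w)=\Theta(a/(a+1-w))$ on the spectrum. Recall that $1/(\mu\bar\alpha)=\kappa_b/\bar a$, where $\bar a$ is the largest $a\le\nu^2/16$ with $a\Gamma(a)\le\kappa_b/(128\kappa_f)$.

\subsection{Networks with a Given Spectral Gap}
Separating the eigenvalue $1$ from the others gives $\Gamma(a)=O(1/m+a/\gamma)$ and $\bar\Gamma(a)=\Omega(1/m+a)$. With \eqref{eq:floor}, every such network has
\[
T=O\Big(q+\min\Big\{\kappa_f,\ \frac{\kappa_f}m+\sqrt{\frac{\kappa_b\kappa_f}\gamma}\Big\}+\frac{\sqrt{\kappa_b}}\gamma\Big).
\]
If $\gamma$ is bounded below, as on an expander, then $\chi=O(1)$ and $T=\Theta(q+\kappa_f/m+\sqrt{\kappa_b\kappa_f})$.

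When $\sqrt{\kappa_b\kappa_f}=O(q+\kappa_f/m)$, the agents of an expander together evaluate $O(mq+\kappa_f)$ gradients per digit. This is the bound for SAGA on one machine that holds all the data \cite{saga}, so the speedup is linear in $m$. The analysis of \cite{gtsaga} gives linear speedup only when $q=\Omega(\kappa_f^2)$. As an example, take $m=\kappa_b=\sqrt q$ and $\kappa_f=q^{3/2}$. Then S-DIGing needs $\Theta(q)$ gradients per agent and digit. The bound of \cite{gtsaga} is $q^3$, and the bounds of \cite{llf} are $q^{3/2}$ without acceleration and $q^{5/4}$ with it.

The lower bound shows where the gain stops. Beyond order $\sqrt{\kappa_f/\kappa_b}$ agents the safe step-size no longer grows, even on a complete graph.

\subsection{Rings and Tori}
Consider the torus of fixed dimension $d$ and side $s\ge3$, so that $m=s^d$. Let $\cW$ be the average of the identity and the transition matrix of the simple random walk. This network is vertex-transitive, with $\nu=1$ and $\gamma=\Theta(s^{-2})$. The eigenvalues of $I-\cW$ are $\Theta(\|l\|^2/s^2)$, for the integer vectors $l\in(-s/2,s/2]^d$. Grouping these vectors by their largest absolute entry gives
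\[
\Gamma(a)=\Theta\Big(\frac1m+\frac1m\sum_{1\le j\le s/2}\frac{a\,j^{d-1}}{a+j^2/s^2}\Big).
\]
Splitting the sum at $j=s\sqrt a$ gives the middle column of Table~\ref{tab}, and Corollary~\ref{co:T} gives the last column. The terms that contain both $\kappa_b$ and $\kappa_f$ do not deteriorate as the spectral gap closes.

\begin{table}[h]
\centering
\caption{Exact orders for S-DIGing with the best fixed step-size.}\label{tab}
\begin{tabular}{lll}
\toprule
Network & Order of $\Gamma(a)$ & Order of $T$\\
\midrule
Ring & $1/m+\sqrt a$ & $q+\kappa_f/m+\kappa_b^{1/3}\kappa_f^{2/3}+m^2\sqrt{\kappa_b}$\\[2pt]
Torus, $d=2$ & $1/m+a\ln(1/a)$ & $q+\kappa_f/m+\sqrt{\kappa_b\kappa_f\ln(2\kappa_f/\kappa_b)}+m\sqrt{\kappa_b}$\\[2pt]
Torus, fixed $d\ge3$ & $1/m+a$ & $q+\kappa_f/m+\sqrt{\kappa_b\kappa_f}+m^{2/d}\sqrt{\kappa_b}$\\[2pt]
Expander & $1/m+a$ & $q+\kappa_f/m+\sqrt{\kappa_b\kappa_f}$\\
\bottomrule
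\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
One exchange per iteration averages enough sampling noise for S-DIGing to take step-sizes far above $1/L_f$. We identified the admissible range through the function $\Gamma$, and we found the worst-case rate throughout that range. This determines the iteration complexity up to absolute constants on vertex-transitive networks, on expanders, and on every network under the assumptions of \cite{sdiging}. On other networks with $L_b\ll L_f$, a logarithmic gap remains between the sufficient and the necessary step-size. Closing this gap, finding the best constants, and treating directed or time-varying networks are left open.

\end{document}
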